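# Packet Dropping by Queue Length in M/M/1 Queues with Selfish Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selfish users who choose their input rates to an M/M/1 queue so as to maximize throughput$^\alpha$/delay. Dropping packets according to the total arrival rate is known to make this game efficient. We ask what a server can achieve if it sees only the current queue length.

For $m$ identical users, the best Price of Anarchy (PoA) over all drop probabilities that are nondecreasing in the queue length is $1+\alpha(m-1)$. This is asymptotically no better than dropping nothing. For such users, a fixed rule keeps the PoA bounded as $m$ grows if and only if it has a finite critical load at which the queue length has finite mean and infinite variance.

We give an explicit rule of this kind, with an unlimited buffer. For any number of users whose exponents exceed a known positive bound, it has a unique Nash Equilibrium (NE), and sequential best responses converge to it. If a high drop rate is accepted, equilibrium throughput and delay can be made arbitrarily close to the capacity and to one service time. We also find the optimal equilibrium for identical users at every finite buffer size, and all outcomes attainable with large populations.

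## I. Introduction

A router shared by selfish senders must discourage them from overloading it, using only what it can observe. A standard model is the M/M/1 queueing game, in which each user picks a Poisson rate to maximize its "power", a ratio of throughput to delay. The inefficiency of this game grows with the number of users.

Gai, Liu and Krishnamachari [1] remove this inefficiency by dropping packets with a probability that increases linearly in the total arrival rate. They point out a resemblance to Random Early Detection (RED) [4]. However, RED reacts to the queue length. The scheme of [1] reacts to the arrival rate, which has to be estimated, and their simulations show that estimation error limits its efficiency. The scheme is also tuned to the number of users and to their common exponent.

This raises the question of whether the queue length alone is enough. We answer it for rules that depend on the instantaneous queue length.

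We first show that rules shaped like RED fail. We then characterize the rules whose PoA stays bounded for any number of identical users. All of them drop *less* at some longer queues than at some shorter ones. The reason is that the sensitivity of the delay to the load equals the *variance* of the queue seen by admitted packets. Users are restrained by this variance, while their welfare depends on the mean. A monotone rule cannot make the variance large and keep the mean small, but a power-law tail can.

We measure efficiency against an ideal server with full throughput and no waiting, which is a stricter benchmark than that of [1]. For ten users with $\alpha=1$, the best ratios of ideal to equilibrium welfare are as follows.

| Dropping rule | Infimum of the ratio |
|---|---|
| None | 12.1 |
| Nondecreasing in the queue length | 10 |
| Function of the arrival rate, as in [1] | at least 4 |
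| Any function of the queue length, buffer of 100 packets | about 1.10 |
| Any function of the queue length, unlimited buffer | 1 |

The last two values are approached only with high drop rates, so we also determine the tradeoff between loss and delay.

Section II reviews related work. Sections III and IV define the game and its welfare, and Section V derives the equilibrium conditions. Section VI treats monotone rules. Section VII characterizes the rules with bounded PoA and gives our construction. Sections VIII and IX prove uniqueness and convergence. Sections X and XI study buffer size and packet loss, and Section XII concludes.

## II. Related Work

Bharath-Kumar and Jaffe [2] studied power as an objective for flow control. Douligeris and Mazumdar [3] found the unique NE of the game without dropping.

Gai *et al.* [1] is the closest work. For a known number of identical users and an exactly measured total rate, their scheme approaches the cooperative optimum of the queue without dropping. Our rule measures no rate, does not depend on the number of users, and allows different exponents. Its equilibrium can also exceed that optimum. In exchange, it needs an offered load of about the capacity or more.

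Dutta, Goel and Heidemann [5] studied oblivious dropping, including rules based on the queue, for users who maximize goodput. They found that drop-tail and RED impose no NE, and they designed schemes that do. Delay does not enter their utility, so the variance effect studied here plays no role there.

Shenker [6] studied incentives created by service disciplines that distinguish between users. Canzian *et al.* [7] handle heterogeneous power utilities with an intervention device that collects reports and monitors the users' actions. Our server does not distinguish users or communicate with them. Control of arrivals by queue length is also well studied when the operator sets the rates, for example by Qu and Varma [8].

We borrow several tools. Power-law tails of the kind we use are familiar from condensation in zero-range processes [9]. Writing each user's share as a function of the total is standard in contest theory [10]. Our two potential functions adapt those of Monderer and Shapley [11] and of Dubey, Haimanko and Zapechelnyuk [12].

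## III. Problem Formulation

There are $m\ge2$ users. User $i$ sends a Poisson stream of rate $\lambda_i\ge0$ to a first come first served exponential server. We choose the time unit so that the service rate is 1. Write $\lambda=\sum_i\lambda_i$ and $s_i=\lambda_i/\lambda$.

A *rule* is a sequence $p_0,p_1,\dots\in[0,1]$ with $p_0>0$. A packet that finds $n$ packets in the system is kept with probability $p_n$ and is otherwise dropped. The rule is *monotone* if $p_0\ge p_1\ge\cdots$. Its *buffer size* is the least $n$ with $p_n=0$, and may be infinite. Define

$$w_n=p_0\cdots p_{n-1},\qquad F_k(\lambda)=\sum_{n\ge1}n^kw_n\lambda^n .$$

The *critical load* $R\in[1,\infty]$ is the radius of convergence of these series. A load is *feasible* if $F_1(\lambda)<\infty$. Thus all loads below $R$ are feasible, and $R$ itself may be.

The stationary queue length $N$ has distribution $\pi_n=w_n\lambda^n/(1+F_0)$, where $w_0=1$. Let $M$ be the position at which an admitted packet joins the system. Poisson arrivals see time averages, and $\lambda p_{n-1}\pi_{n-1}=\pi_n$. Hence, for every user,

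$$q_n:=\Pr(M=n)=w_n\lambda^n/F_0,\qquad n\ge1 .$$

The total throughput and the mean delay are

$$T=\frac{F_0}{1+F_0},\qquad D=\mathbb E M=\frac{F_1}{F_0}.$$

As in [1], user $i$ has an exponent $\alpha_i>0$ and maximizes its power

$$U_i=(s_iT)^{\alpha_i}/D .$$

We set $U_i=0$ if $\lambda_i=0$ or the load is infeasible. An NE is a feasible profile of rates at which no user can gain by changing its own rate. Throughout,

$$A=\sum_i\alpha_i,\qquad \kappa=A-\max_i\alpha_i .$$

Users are *identical* if every $\alpha_i=\alpha$. In that case $\kappa=\alpha(m-1)$.

## IV. Social Welfare and Price of Anarchy

We use the sum-log-utility welfare of [1], normalized per user: $W=(\prod_iU_i)^{1/m}$. We always have $T<1$ and $D\ge1$, and $\prod_i s_i^{\alpha_i}$ is largest at $s_i=\alpha_i/A$. Therefore

$$W\le W^*/D,\qquad\text{where } W^*=\prod_i(\alpha_i/A)^{\alpha_i/m}. \tag{1}$$

Cooperating users approach $W^*$ by sending at high rates to a buffer of size one. So $W^*$ is the supremum of $W$ over all rules and rates.

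The PoA and the Price of Stability (PoS) of a rule are the supremum and the infimum of $W^*/W$ over its equilibria. Both are taken to be infinite if there is no NE. For identical users with equal rates,

$$W^*/W=D/T^\alpha. \tag{2}$$

Dropping by arrival rate leaves the admitted traffic Poisson, so that $D=1/(1-T)$. The ratio (2) is then at least $(\alpha+1)^{\alpha+1}/\alpha^\alpha$. This is the value at the social optimum of [1].

## V. Best Response Function

A dot denotes differentiation with respect to $\log\lambda$, so $\dot F_k=F_{k+1}$. On $(0,R)$ define

$$v=\frac{\dot D}{D}=\frac{\operatorname{Var}M}{D},\qquad u=\frac{\dot T}{T}=D(1-T).$$

As $\lambda\to0$, we have $v\to0$ and $u\to1$. Differentiating again gives

$$\dot u=u(v-DT),\qquad \dot v=\frac{\mathbb E M^3}{D}-(D+v)^2-Dv. \tag{3}$$

For $\lambda_i>0$ and $\lambda<R$,

$$\frac{\partial\log U_i}{\partial\lambda_i}=\frac{\alpha_i}{\lambda_i}\bigl(1-s_i\psi_i(\lambda)\bigr),\qquad \psi_i=1-u+\frac{v}{\alpha_i}. \tag{4}$$

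For identical users we write $\psi$ for $\psi_i$.

**Lemma 1.**

(a) Every NE with $\lambda<R$ satisfies

$$s_i\psi_i(\lambda)=1\quad\text{for all } i. \tag{5}$$

(b) Every solution of (5) satisfies

$$v=\sum_i\alpha_i(1-s_i+us_i), \tag{6}$$

and hence $v>\kappa$ and $v\ge A\min(1,u)$. For identical users, the rates are equal and $v=\kappa+\alpha u$.

(c) Suppose $R<\infty$ and $F_1(R)<\infty=F_2(R)$. At load $R$, any user with a positive rate gains by lowering it.

*Proof.* (a) A user with rate zero would gain by sending at a small positive rate. So all rates are positive, and the derivative (4) vanishes.

(b) Equation (5) reads $s_iv=\alpha_i(1-s_i+us_i)$. Summing over $i$ gives (6). The bounds follow from $\sum_i\alpha_is_i\le\max_i\alpha_i$, $u>0$ and $1-s_i+us_i\ge\min(1,u)$. For identical users, $s_i=1/\psi$ does not depend on $i$.

(c) The utilities are continuous up to load $R$. As $\lambda\uparrow R$, $u$ stays bounded and $v\to\infty$, so (4) becomes negative. ∎

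## VI. Monotone Dropping Function

The first rules to try are those that drop more as the queue grows. They include drop-tail, and RED applied to the instantaneous queue length.

**Theorem 1.** Under a monotone rule, every NE has $W^*/W\ge D>1+\kappa$. For identical users, the infimum of the PoA over monotone rules is exactly $1+\alpha(m-1)$, and so is that of the PoS.

*Proof.* If $R<\infty$, then $R=1/\lim_n p_n$ and $w_nR^n\ge1$, so $R$ is infeasible. Thus every NE has $\lambda<R$.

On the support of $M$, the function

$$f(n)=\Pr(M\ge n)/q_n=1+\lambda p_n+\lambda^2p_np_{n+1}+\cdots$$

is nonincreasing. Chebyshev's association inequality gives $\mathbb E[Mf(M)]\le \mathbb EM\cdot\mathbb Ef(M)$. The left side is $\mathbb E[M(M+1)]/2$ and the right side is $D^2$. Hence $\operatorname{Var}M\le D(D-1)$, that is, $D\ge1+v$. Lemma 1 and (1) give the first claim.

For tightness, take $p_0=1$ and $p_n=\eta\in(0,1]$ for $n\ge1$. Then

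$$D=\frac1{1-\eta\lambda},\qquad v=D-1,\qquad u=\frac1{1+(1-\eta)\lambda}.$$

So $\psi$ increases strictly from $0$ to $\infty$. By (4) and Lemma 1, the symmetric profile with $\psi=m$ is the unique NE. It has $D=1+\kappa+\alpha u$, which forces $\eta\lambda>\kappa/(1+\kappa)$. As $\eta\to0$, we get $\lambda\to\infty$, $u\to0$, $T\to1$ and $D\to1+\kappa$. Now apply (2). ∎

The case $\eta=1$ is the game without dropping, whose PoA is $(1+\alpha m)(1+\frac1{\alpha m})^\alpha$. No monotone rule improves on this by more than a factor $\frac m{m-1}\exp(1/m)$, which tends to 1.

## VII. Heavy-Tailed Dropping Function

We next determine which rules work for every number of users.

**Theorem 2.** Fix a rule and $\alpha>0$, and consider $m$ identical users. Suppose that

$$R<\infty,\qquad F_1(R)<\infty,\qquad F_2(R)=\infty, \tag{7}$$

so that the queue length at the critical load has finite mean and infinite variance. Then an NE exists for every $m$, the PoA is bounded in $m$, and it tends to $D(R)/T(R)^\alpha$ as $m\to\infty$. If (7) fails, the PoA tends to infinity.

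*Proof.* Assume (7). The function

$$\Psi=\frac{T(\lambda)}{\lambda D(\lambda)^{1/\alpha}}\prod_j\lambda_j$$

extends continuously to the compact set of profiles with $\lambda\le R$, and its maximum there is positive. For each $i$ we have $\Psi=U_i^{1/\alpha}\prod_{j\ne i}\lambda_j$, so a maximizer is an NE.

By Lemma 1, every NE has $\lambda<R$, equal rates, and $v>\alpha(m-1)\ge\alpha$. Since $v\to0$ as $\lambda\to0$, equilibrium loads are bounded away from zero, and so (2) is bounded. Since $v$ is bounded on $(0,x]$ for each $x<R$, equilibrium loads tend to $R$ as $m\to\infty$. This gives the limit.

Now suppose (7) fails. Note that $D$ is nondecreasing in $\lambda$. If it is bounded by some $\bar D$ on $(0,R)$, then $\dot F_0/F_0=D$ gives

$$F_0(\lambda)\le F_0(1/2)\,(2\lambda)^{\bar D}\qquad\text{for } 1/2\le\lambda<R. \tag{8}$$

There are three cases.

1) *$D$ is unbounded.* Then every feasible load is below $R$. As above, equilibrium loads tend to $R$, so the PoA tends to infinity by (1).

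2) *$D$ is bounded and $R=\infty$.* By (8), $F_0$ is a polynomial. So $v$ is bounded, and by Lemma 1 there is no NE for large $m$.

3) *$D$ is bounded and $R<\infty$.* By (8), $F_0(R)$ and $F_1(R)$ are finite. Since (7) fails, $F_2(R)$ is finite too, so $\psi$ is bounded above. Take $m>1+\sup\psi$. Let one user send nothing and each of the others send $R/(m-1)$. No user can raise its rate feasibly, and by (4) no user gains by lowering it. This NE has $W=0$. ∎

We now construct rules that satisfy (7). Take any *base rule* $p^0$ with finite buffer size $K$, a *target load* $r\ge1$, and $0<\delta\le1$. Set

$$p_n=p^0_n\ \ (n<K),\qquad p_K=\frac\delta r,\qquad p_{K+j}=\frac1r\Bigl(\frac j{j+1}\Bigr)^{5/2}\ \ (j\ge1). \tag{9}$$

For small $\delta$, the queue rarely passes level $K$. Beyond that level, the longer it is, the more readily it admits packets. We have $w_{K+j}=\delta w_Kr^{-j}j^{-5/2}$, so (7) holds with $R=r$.

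## VIII. Uniqueness of NE

Quantities of the base rule carry a superscript 0. Let $V=\sup_{(0,r]}v^0$, and choose $h>1$ such that $1/h<u^0<h$ on $[0,r]$, where $u^0(0)=1$. Put $a_0=h^3V$. This constant depends only on $p^0$ and $r$, and it is zero when $K=1$.

**Theorem 3.** Fix $p^0$, $r\ge1$, $a>a_0$ and $\epsilon>0$. For all sufficiently small $\delta$, rule (9) has the following property. For every $m$ and all exponents with $A\ge a$, the game has a unique NE. At this NE, $\lambda$, $T$ and $D$ are within $\epsilon$ of $r$, $T^0(r)$ and $D^0(r)$ respectively.

We first prove two lemmas. Put $b=a/h^3>V$ and $L=2+(h+1)/b$.

**Lemma 2.** As $\delta\to0$, the functions $T,D,u$ converge to $T^0,D^0,u^0$ uniformly on $(0,r]$. For small $\delta$:

(a) $1/h<u<h$ on $(0,r]$;

(b) $\dot v\ge Lv^2$ wherever $v\ge b$;

(c) the set where $v\ge b$ is an interval $[\bar\lambda,r)$, and $\bar\lambda\to r$ as $\delta\to0$.

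*Proof.* Conditioned on $M\le K$, the variable $M$ has its base distribution. Also

$$q_{K+j}\le\delta(\lambda/r)^jj^{-5/2}.$$

Let $C=\sum_{j\ge1}(K+j)j^{-5/2}<\infty$. Then $\mathbb E[M;M>K]\le C\delta$ and $F_0^0\le F_0\le(1+C\delta)F_0^0$. This gives the uniform convergence and (a). The same bound on $q_{K+j}$ shows that $v\to v^0$ uniformly on $(0,x]$ for each $x<r$.

For (b), note that $\mathbb EM^2=D(D+v)$. Since $D\ge D^0$,

$$\mathbb E[M^2;M\le K]\le D^0(D^0+v^0)\le D(D+V).$$

Hence $\mathbb E[M^2;M>K]\ge D(v-V)$. When $v\ge b$, the Cauchy–Schwarz inequality gives

$$\mathbb EM^3\ge\frac{\mathbb E[M^2;M>K]^2}{\mathbb E[M;M>K]}\ge\frac{D^2(1-V/b)^2}{C\delta}\,v^2 .$$

Moreover $D\le K+C\le(K+C)v/b$. So the terms subtracted from $\mathbb EM^3/D$ in (3) total at most $C'v^2$, with $C'$ independent of $\delta$ and $\lambda$. This proves (b) for small $\delta$.

By (b), once $v$ reaches $b$ it keeps increasing. It does reach $b$, since $v\to\infty$ as $\lambda\uparrow r$. Finally, $\bar\lambda\to r$ because $v\to v^0\le V<b$ uniformly on each $(0,x]$ with $x<r$. ∎

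From now on, $\delta$ is small enough for Lemma 2. This requirement does not involve the users.

**Lemma 3.** If $v(x)\ge a/h$ and $\psi_i(x)\ge1$, then $\psi_i(x')<\psi_i(x)<\psi_i(x'')$ whenever $0<x'<x<x''<r$.

*Proof.* Let $\theta=v/u>0$. On $[\bar\lambda,r)$, Lemma 2 and (3) give $\dot v>0$ and

$$\dot\theta/\theta=\dot v/v-v+DT>0 .$$

Below $\bar\lambda$ we have $v<b$ and $\theta<hb$, whereas $v(x)\ge h^2b$ and $\theta(x)>hb$. So both $v$ and $\theta$ are strictly smaller at $x'$ than at $x$, and strictly larger at $x''$. Now

$$\psi_i-1=v\,(1/\alpha_i-1/\theta),$$

and the second factor is nonnegative at $x$. Both inequalities follow. ∎

*Proof of Theorem 3.* We first solve (5). The function $\theta$ tends to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\uparrow r$. Let $x_0$ be the largest load at which $\theta=\max_i\alpha_i$. On $[x_0,r)$ every $\psi_i\ge1$. The sum $\sum_i1/\psi_i$ is at least 1 at $x_0$ and tends to 0 at $r$, so it equals 1 at some $x\in[x_0,r)$. The rates $\lambda_i=x/\psi_i(x)$ solve (5).

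Next, any solution of (5) has $\psi_i=1/s_i\ge1$. By Lemmas 1(b) and 2(a), it also has $v\ge A\min(1,u)\ge a/h$. So Lemma 3 applies at its load, for every $i$.

If user $i$ lowers its rate from such a solution, then $s_i$ and $\psi_i$ both fall below their original values, and (4) is positive. If it raises its rate, both exceed their original values, and (4) is negative up to load $r$. Hence its rate is a global best response, and the solution is an NE.

Conversely, every NE solves (5), by Lemma 1(a) and (c). Two solutions cannot have different loads: by Lemma 3, $\sum_i1/\psi_i$ would be strictly smaller at the larger load, yet it equals 1 at both. The load determines the rates, so the NE is unique.

Its load lies in $[\bar\lambda,r)$. The last claim follows from Lemma 2 and the continuity of $T^0$ and $D^0$. ∎

**Corollary 1.** Let $a>0$ and $0<\epsilon<1/2$. Take $K=1$, $p_0=1$, $r=1/\epsilon$ and $\delta$ sufficiently small in (9). For every $m$ and all exponents with $A\ge a$, the unique NE has $T\ge1-\epsilon$ and $D\le1+\epsilon$, and

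$$\mathrm{PoA}\le\frac{1+\epsilon}{(1-\epsilon)^{A/m}}\exp\Bigl(\frac{\max_i\alpha_i-\min_i\alpha_i}{m}\Bigr).$$

*Proof.* Here $a_0=0$, $D^0=1$ and $T^0(r)=1/(1+\epsilon)>1-\epsilon$. Theorem 3 gives the bounds on $T$ and $D$, and these give $0<u<1$.

Put $\sigma_i=\alpha_i/A$. Then $W^*/W=D\,T^{-A/m}\prod_i(\sigma_i/s_i)^{\alpha_i/m}$. Using $\log t\le t-1$, (5) and (6),

$$\sum_i\alpha_i\log\frac{\sigma_i}{s_i}\le\sum_i\alpha_i(\sigma_i\psi_i-1)=(1-u)\sum_i(\sigma_i-s_i)\alpha_i\le\max_i\alpha_i-\min_i\alpha_i .\qquad∎$$

In particular, for identical users with a given $\alpha$, one rule brings the PoA arbitrarily close to 1 for all $m$ at once.

## IX. Best Response Dynamics and Convergence

Suppose that the users switch to a best response one at a time, in any order in which each moves infinitely often.

**Theorem 4.** In the setting of Theorem 3, suppose that every $\alpha_i\ge a$. From any profile with $\lambda<r$, these dynamics converge to the unique NE.

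*Proof.* Wherever $\psi_i\ge1$, we have $v\ge\alpha_iu\ge a/h$. By Lemma 3, and since $\psi_i\to0$ as $\lambda\to0$, this set is an interval $[\xi_i,r)$ with $\psi_i(\xi_i)=1$. On this interval $1/h<u\le v/\alpha_i$ and $v\ge b$. So (3) and Lemma 2 give

$$\dot\psi_i\ge\frac{\dot v}{\alpha_i}-uv\ge\frac{(L-1)v^2}{\alpha_i}>\frac{(h+1)v}{\alpha_i}>\psi_i .$$

Hence $\lambda/\psi_i(\lambda)$ decreases strictly from $\xi_i$ to 0. Let $g_i:[0,\xi_i]\to[\xi_i,r]$ be its inverse, with $g_i(0)=r$.

Suppose the other users send a total $y<r$. A best response exists by continuity. It is positive, and by Lemma 1(c) it keeps the load below $r$. So it satisfies $s_i\psi_i=1$, which means $g_i(\lambda_i)=\lambda_i+y$. It is therefore the unique maximizer in coordinate $i$ of

$$\Phi=\sum_j\int_0^{\lambda_j}g_j(t)\,dt-\frac{\lambda^2}{2}$$

on the box $\prod_j[0,\xi_j]$. This function is strictly concave and continuously differentiable. Its gradient vanishes at the NE, which is thus its unique maximizer.

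Once every user has moved, the profile stays in the box and $\Phi$ increases to a finite limit. Let $x$ be a limit point of the profiles, along times $t_k$. Let $S$ be the set of users who could increase $\Phi$ at $x$ by changing their own coordinate.

Suppose $S$ is nonempty. Let $t_k'\ge t_k$ be the first time at which a member of $S$ is about to move. Any limit point $x'$ of the profiles at times $t'_k$ agrees with $x$ on $S$ and has $\Phi(x')=\Phi(x)$. Now $x$ is optimal in each coordinate outside $S$. By differentiability and strict concavity, it is the unique maximizer of $\Phi$ among points of the box that agree with it on $S$. So $x'=x$.

The gain from optimizing one coordinate is a continuous function of the profile. For large $k$, the moves at times $t'_k$ therefore increase $\Phi$ by amounts bounded away from zero, which is impossible. So $S$ is empty, and $x$ is the maximizer of $\Phi$. ∎

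## X. Impact of Buffer Size

By Theorem 2, no finite buffer serves all values of $m$. We now find exactly what a given buffer can do. When $\sqrt B>1+\sqrt\kappa$, let

$$d=\tfrac12\Bigl(B+1-\kappa-\sqrt{(B+1-\kappa)^2-4B}\Bigr).$$

This is the smaller root of $d+B/d=B+1-\kappa$, and $1<d<\sqrt B$.

**Theorem 5.** Consider $m$ identical users. Some rule with buffer size at most $B$ has an NE if and only if

$$\sqrt B>1+\sqrt\kappa\qquad\text{and}\qquad B>m^\alpha d. \tag{10}$$

In that case, the infimum of the PoS over such rules is $d$. If also $d<m^\alpha$, which always holds for $\alpha\ge1$, then the infimum of the PoA is $d$ as well.

*Proof.* See the Appendix. ∎

For fixed $\alpha$ and $m\to\infty$, this gives sharp thresholds.

- Let $\alpha>1$. No rule has an NE if $B\le m^\alpha$. If $B\ge(1+\epsilon)m^\alpha$ for a fixed $\epsilon>0$, the best PoA tends to 1.
- Let $\alpha\le1$ and $B/(\alpha m)\to\beta$. The threshold is $\beta=1$ for $\alpha<1$ and $\beta=2$ for $\alpha=1$. Below it there is eventually no NE. Above it the best PoA tends to $\beta/(\beta-1)$.

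## XI. Impact on Packet Loss

The rule of Corollary 1 drops most packets. As in [1], users do not pay for dropped packets, but an operator may wish to limit them.

Call $(\lambda,T,D)$ the *outcome* of a rule at a feasible load, and let $\ell=1-T/\lambda$ be the fraction of packets lost. Let $\mathcal O$ be the closure of the set of all outcomes. It describes what the operator could achieve with obedient users. The next theorem shows that a large selfish population imposes exactly one further constraint: the offered load must be at least the capacity.

**Theorem 6.** A point $(\lambda,T,D)\in\mathcal O$ is a limit of NE outcomes, along some sequence of rules and populations with $\kappa\to\infty$, if and only if $\lambda\ge1$. Moreover, every NE of every rule satisfies

$$1-\lambda<\frac2{1+\kappa},\qquad \frac1{2D-1}\le\frac{\ell}{1-\ell}+\frac2{1+\kappa}. \tag{11}$$

*Proof.* The first inequality is trivial for $\lambda\ge1$. If $\lambda<1$, then $\lambda<R$, so $v>\kappa$. From $q_{n+1}\le\lambda q_n$ we get $\mathbb E(M-1)^2\le\lambda\,\mathbb EM^2$. Therefore

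$$1-\lambda\le\frac{2D-1}{D(D+v)}<\frac2{1+\kappa}.$$

This also proves the "only if" part.

For the second inequality, packets are dropped in state $n$ at rate $\lambda\pi_n-\pi_{n+1}\ge0$, and these rates total $\lambda-T$. Summing over $n\ge k$, for any $k\ge1$, gives

$$\pi_k+(\lambda-1)\Pr(N\ge k)\le\lambda-T .$$

Since $\Pr(N\ge k)\le T$ and $q_k=\pi_k/T$, we obtain

$$q_k\le \gamma:=\frac\ell{1-\ell}+\max(0,1-\lambda).$$

Subtract from $M$ an independent uniform variable on $(0,1)$. The result is positive and has density at most $\gamma$, so its mean $D-\frac12$ is at least $1/(2\gamma)$. This proves (11).

For the "if" part, approximate the given point by the outcome of some rule at some load $r$. Since $F_1(r)<\infty$, truncating the rule at a large buffer size changes the outcome arbitrarily little. If $r<1$, multiply every $p_n$ by $r$ and use load 1 instead. This preserves $T$ and $D$ and brings the load closer to $\lambda$. Now apply Theorem 3 to this base rule, with sufficiently many identical users. ∎

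As $\kappa\to\infty$, (11) becomes $\ell D\ge1/2$. This bound is sharp. Drop-tail with buffer size $K$ at load 1 has $\ell=1/(K+1)$ and $D=(K+1)/2$, and Theorem 3 applies to it. For example, one rule gives every population with sufficiently large $A$ a unique NE with loss near 1% and delay near 50 service times.

## XII. Conclusion

The current queue length is enough to control selfish users of an M/M/1 queue, but a monotone rule cannot use it effectively. For identical users, a fixed rule has bounded PoA exactly when its critical queue has finite mean and infinite variance. Attaching such a tail to a finite-buffer rule gives a unique NE near any target load at or above capacity, for all populations whose exponents have a sufficiently large sum.

Our results concern pure equilibria and stationary mean delay. The equilibria of rule (9) lie close to the critical load, and we have not bounded the time the queue needs to approach stationarity there. Rules based on a moving average of the queue length, as in deployed RED, and users who care about delay variance remain to be studied.

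## Appendix: Proof of Theorem 5

*Necessity.* With a finite buffer, $R=\infty$. By Lemma 1, every NE has equal rates and $v>\kappa$. From $\mathbb E[(M-1)(B-M)]\ge0$ we get

$$v\le B+1-D-B/D, \tag{12}$$

with equality when $M\in\{1,B\}$. Hence $2\sqrt B\le D+B/D<B+1-\kappa$. This gives the first condition in (10), and also $D>d$. So the PoS is at least $d$.

If one user's rate tends to infinity, its throughput tends to 1 while the delay stays at most $B$. So an NE must satisfy

$$1/B\le m^{-\alpha}T^\alpha/D. \tag{13}$$

The right side is less than $m^{-\alpha}/d$, which gives the second condition.

*Construction.* Assume (10). Put $c_1=1$, $c_B=(d-1)/(B-d)$, and $c_n=\eta$ for $1<n<B$, where $\eta>0$ is small. Let $w_n=c_n/(\eta\tau^n)$ for $1\le n\le B$, and $w_n=0$ for $n>B$. For large enough $\tau=\tau(\eta)$, all ratios $p_n=w_{n+1}/w_n$ with $0\le n\le B$ are at most 1. They define a rule with buffer size $B$.

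Measure the load by $z=\lambda/\tau$. Then $q_n$ is proportional to $c_nz^n$. Since $z^n\le z+z^B$, as $\eta\to0$ this distribution converges to one supported on $\{1,B\}$, uniformly in $z>0$. Thus $D$, $v$ and, by (3), $\dot v$ converge uniformly to $D_*$, $v_*$ and $\dot v_*$, where

$$D_*=\frac{1+Bx}{1+x},\qquad v_*=\frac{(B-1)^2x}{(1+x)(1+Bx)},\qquad x=c_Bz^{B-1}.$$

Also $F_0\ge z/\eta$. So $T\to1$ and $u,\dot u\to0$, uniformly on $z\ge1/4$.

The function $D_*$ is increasing, and $D_*(1)=d<\sqrt B$. By equality in (12), $v_*(1)=\kappa$ and $\dot v_*>0$ on $(0,1]$. Hence there is a fixed open interval $I$ around 1 on which $\psi$ is positive and strictly increasing for all small $\eta$. It contains a point $z_\eta\to1$ with $\psi(z_\eta)=m$.

Consider the symmetric profile with load $z_\eta$. By (4), no deviation that keeps the load in $I$ is profitable.

*Other deviations.* Let $y=(m-1)/m\ge1/2$. As a function of the resulting load $z$, a deviating user's utility converges uniformly to

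$$U_*(z)=\frac{\max(0,1-y/z)^\alpha}{D_*(z)} .$$

For $z>y$, the derivative of $U_*$ has the sign of $\alpha y-H(z)$, where $H(z)=(z-y)v_*(z)$. Both $\log(z-y)$ and $\log v_*$ are strictly concave in $\log z$. Moreover $H(1)=\alpha y$ and $\dot H(1)>0$.

It follows that $U_*$ increases strictly on $(y,1)$, then decreases strictly, and then possibly increases again. Its limit at infinity is $1/B$, and by (10) this is less than $U_*(1)=m^{-\alpha}/d$. So the supremum of $U_*$ outside $I$ is strictly less than $U_*(1)$. For small $\eta$ the symmetric profile is therefore an NE, and its ratio (2) tends to $d$.

*Uniqueness when $d<m^\alpha$.* Suppose there is a second NE along a sequence $\eta\to0$. It is symmetric with $\psi=m$, so its load $z'$ lies outside $I$. It has $v>\kappa$, whereas $v_*$ is bounded by a constant less than $\kappa$ to the left of $I$. So $z'$ eventually lies to the right of $I$.

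Then $u\to0$ and $v=\kappa+\alpha u\to\kappa$ at this NE, while $D$ stays away from $d$. By equality in (12) for the limit, $D$ tends to the other root $B/d$. The equilibrium utility tends to $m^{-\alpha}d/B<1/B$, contradicting (13). So the NE is unique for small $\eta$, and the PoA tends to $d$.

Finally, $\kappa=(d-1)(B/d-1)>(d-1)^2$. For $\alpha\ge1$ we have $\kappa\ge1$, and so $d<1+\sqrt\kappa\le1+\alpha(m-1)\le m^\alpha$. ∎
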